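\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spn}[1]{\lVert #1\rVert_{\mathrm{sp}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\CX}{\mathsf{CX}}
\newcommand{\CZ}{\mathsf{CZ}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{On the optimality of the Pauli basis among small Clifford-compatible qubit frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $(1,\infty)$ group norm of the Pauli representation matrix is a measure of magic that bounds both the Rademacher complexity of quantum circuits and the cost of simulating them by sampling. In this work, we ask whether another operator basis, or an overcomplete frame, can do better on $n$ qubits. We consider two settings.
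(i) For a single unital channel, we prove that every frame with $2^{o(n^2)}$ elements, in which Clifford unitaries have norm $2^{o(n)}$, gives the Pauli group norm up to a factor $2^{o(n)}$. Among frames with at most $2^S$ elements in which Clifford unitaries have norm one, the optimal logarithm of the norm of the $T$ gate is $\Theta(\min\{1,n^2/S\})$ for $2n\le S\le 2^{n/20}$. It is $1/2-o(1)$ when $S=o(n^2)$.
(ii) For $l$ arbitrary layers separated by runs of 200 variable Clifford unitaries, we prove that every sum over $2^{o(n^2l)}$ histories has worst-case absolute weight at least that of the Pauli paths, up to a factor $2^{o(nl)}$.
The same method determines, up to constant factors in value and scale, the sup-norm metric entropy of a fixed circuit preceded by a trainable Clifford layer.
\end{abstract}

\maketitle

\section{Introduction}

Many capacity bounds in machine learning are stated in terms of norms. The Rademacher complexity \cite{BM} of a neural network, for example, is controlled by group norms and path norms of its weight matrices \cite{NTS}. In a classical network these matrices come with a preferred basis, given by the neurons.

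A quantum circuit comes with no such basis. Bu, Koh, Li, Luo and Zhang \cite{BKLLZ} chose the Pauli basis. They showed that group norms in this basis are measures of magic, and that they bound the Rademacher complexity of quantum circuits. The $(1,\infty)$ group norm also governs simulation by Pauli propagation \cite{RLCK}. Both uses make sense in any operator basis or frame \cite{FE,Stahlke,PWB}, and a smaller norm would improve both. Many frames have accordingly been tried. Some are large, such as those built from stabilizer states or from qubit phase space points \cite{HC,Seddon,RBTOZ}. Others are optimized locally \cite{KKJJK,PC}. Reference \cite{BKLLZ} closes by asking what becomes of its results in an arbitrary basis or frame, with the phase space point operators as an example. The underlying question is whether the group norm measures the circuit or only our coordinates for it.

The closest earlier results concern stabilizer operations alone. Qubits admit no Clifford-covariant Wigner function built from an operator basis \cite{Zhu,ROZF}, unlike qudits of odd dimension \cite{Gross}. A probabilistic model of the qubit stabilizer theory that never produces an impossible outcome needs $\Omega(n^2)$ bits \cite{KWB}. Stabilizer messages also give a quadratic advantage in one-way communication \cite{ADGG}. To our knowledge, no earlier result compares the Pauli norm of a non-Clifford channel with its norm in all overcomplete frames of a given size.

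In this paper, we make that comparison for the $(1,\infty)$ group norm and the $\ell_1$ path norm. First, we treat the circuit as a single channel. If the elements of a frame can be labeled with $o(n^2)$ bits, and Clifford unitaries have subexponential norm in it, then the frame is equivalent to the Pauli basis on traceless operators, up to subexponential factors. For frames in which Clifford unitaries have norm one, we also find the order of the optimal cost of a $T$ gate for every label length up to $2^{n/20}$. Second, we treat the layers separately and allow any sum over histories, whether or not it comes from a frame. With $o(n^2)$ bits per layer, Pauli paths again have the optimal exponent, in the worst case over the Clifford gates between the layers. Finally, we show that a class of circuits that is closed under initial Clifford layers can have small sup-norm metric entropy only if its observables are close to ones of small Pauli norm.

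The main tool is a way of hiding a Pauli operator in a random product of a constant number of Clifford unitaries. Its analysis adapts the rectangle decompositions of Refs.~\cite{GLMWZ,KMR} from sets of coordinates to subspaces. Randomized Clifford products were used for other lower bounds in Ref.~\cite{GS}, and Pauli corrections were related to parity queries in Ref.~\cite{GMPY}. We also use the orthogonality of Pauli paths \cite{AGLLV} and Mermin's GHZ correlations \cite{Mermin}.

\section{Main results}

Throughout, $n\ge220$, all logarithms are binary, and Clifford unitaries are taken up to a phase. Channels act on $n$ qubits unless stated otherwise. We have not optimized the constants.

Let $P_x$, $x\in\F_2^{2n}$, be the Hermitian Pauli operators, so that $P_uP_xP_u=(-1)^{[u,x]}P_x$ for the symplectic form $[\cdot,\cdot]$. For a Hermitian operator $A=\sum_x\alpha_xP_x$, write $\norm{A}_P=\sum_x|\alpha_x|$, and let $A^\circ$ be its traceless part. The \emph{representation matrix} of a channel $\Phi$ and its $(1,\infty)$ \emph{group norm} \cite{BKLLZ} are given by
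\begin{equation}
\Phi^\dagger(P_z)=\sum_xM^\Phi_{zx}P_x,\qquad \norm{M^\Phi}_{1,\infty}=\max_z\sum_x|M^\Phi_{zx}|.
\end{equation}
Deleting the row and the column of the identity gives the \emph{modified} matrix $\hat M^\Phi$.

A \emph{frame} is a family $\cE=(E_1,\dots,E_N)$ of Hermitian operators that spans all Hermitian operators. In particular, $N\ge4^n$. We assume no positivity, normalization or tensor product structure. Define
\begin{equation}
\norm{A}_\cE=\min\Big\{\sum_\lambda|c_\lambda|:\ A=\sum_\lambda c_\lambda E_\lambda,\ c\in\mathbb R^N\Big\},\qquad
\norm{\Phi}_\cE=\max_\lambda\norm{\Phi^\dagger(E_\lambda)}_\cE .
\end{equation}
Thus $\norm{\Phi}_\cE$ is the least $(1,\infty)$ group norm of a matrix that represents $\Phi$ in $\cE$. It is also the operator norm of $\Phi^\dagger$ with respect to $\norm{\cdot}_\cE$, so it is submultiplicative and at least one. The \emph{Clifford cost} of the frame is
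\begin{equation}
\kappa=\max_{C\ \mathrm{Clifford}}\norm{C}_\cE ,
\end{equation}
where a unitary stands for its channel. The Pauli basis has $\kappa=1$.

The argument of Ref.~\cite{BKLLZ} works in any frame. By H\"older's inequality and Massart's lemma, the functions $\rho\mapsto\Tr[H\Phi(\rho)]$ with $\norm{\Phi}_\cE\le\mu$ have Rademacher complexity at most
\begin{equation}
\mu\,\norm{H}_\cE\,\max_{\lambda,i}|\Tr[E_\lambda\rho_i]|\,\sqrt{2\ln(2N)/m}
\end{equation}
on samples $\rho_1,\dots,\rho_m$. The size of the frame enters only through $\log N$, whereas $\mu$ can be exponential in the number of non-Clifford gates. One would therefore like to enlarge the frame in order to reduce $\mu$.

\subsection{Group norm of quantum channels}

\subsubsection{Arbitrary frames}

\begin{thm}\label{thm:frame}
Let $\cE$ be a frame with $N$ elements and Clifford cost $\kappa$. Put
\begin{equation}
K=\kappa^{201}N^{3500/n},\qquad s=\max_{x\ne0}\norm{P_x}_\cE .
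\end{equation}

(1) For every Hermitian $A$, we have $s\norm{A^\circ}_P\le K\norm{A}_\cE$ and $\norm{A^\circ}_\cE\le s\norm{A^\circ}_P$.

(2) For every channel $\Phi$, we have $\norm{\Phi}_\cE\ge K^{-1}\norm{\hat M^\Phi}_{1,\infty}$.

(3) For every unital channel $\Phi$, we have
\begin{equation}
K^{-1}\norm{M^\Phi}_{1,\infty}\le\norm{\Phi}_\cE\le K\norm{M^\Phi}_{1,\infty}.
\end{equation}
\end{thm}

If $N=2^{o(n^2)}$ and $\kappa=2^{o(n)}$, then $K=2^{o(n)}$. If $N=2^{O(n)}$ and $\kappa=O(1)$, then $K$ is a constant independent of $n$. In these regimes the group norm is a property of the channel, and the choice of frame affects it by at most $K$. (See Appendix \ref{app:single} for the proof, which rests on Appendix \ref{app:hide}.)

\subsubsection{Frames in which Clifford unitaries are free}

When $\kappa=1$, the loss $K$ can be spread over many copies of a gate.

\begin{cor}\label{cor:gate}
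Let $\cE$ have $N$ elements and $\kappa=1$. For every channel $G$ on $k<n$ qubits,
\begin{equation}
\norm{G\otimes\mathrm{id}}_\cE\ge N^{-7000k/n^2}\,\norm{M^G}_{1,\infty}.
\end{equation}
\end{cor}

Hence, among frames with $\kappa=1$ and $N=2^{o(n^2)}$, the Pauli basis is asymptotically optimal for every fixed gate, noisy or not. Larger frames can do better. To quantify this, let $T=\mathrm{diag}(1,e^{i\pi/4})$, for which $\norm{M^T}_{1,\infty}=\sqrt2$, and define
\begin{equation}
\beta(n,S)=\inf\big\{\log\norm{T\otimes\mathrm{id}}_\cE:\ \kappa=1,\ N\le2^S\big\}.
\end{equation}

\begin{thm}\label{thm:trade}
For sufficiently large $n$ and $2n\le S\le2^{n/20}$,
\begin{equation}
\frac12-\frac{7000S}{n^2}\le\beta(n,S)\le\frac12
\qquad\text{and}\qquad
\beta(n,S)=\Theta\Big(\min\Big\{1,\frac{n^2}{S}\Big\}\Big),
\end{equation}
with absolute implied constants.
\end{thm}

The exponent thus stays at its Pauli value until $S$ is of order $n^2$, and then falls in inverse proportion to $S$. The proof is presented in Appendix \ref{app:large}.

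\subsection{Path norm of depth-$l$ quantum circuits}

Fix channels $\Phi_1,\dots,\Phi_l$ with $l\ge1$, an input state $\rho$ and an observable $H$. Insert a \emph{run} of 200 variable Clifford unitaries before $\Phi_1$, between consecutive channels, and after $\Phi_l$. Let $f(\vec C)$ be the expectation value of $H$ as a function of these $L=200(l+1)$ unitaries $\vec C=(C_1,\dots,C_L)$.

A \emph{sum over $R$ histories} is an expression
\begin{equation}\label{eq:hist}
\sum_{\tau=1}^Rw_\tau(\vec C),\qquad w_\tau(\vec C)=\prod_{i=1}^Lw_{\tau,i}(C_i),
\end{equation}
where the $w_{\tau,i}$ are arbitrary complex functions on the Clifford group. They may depend in any way on $\rho$, $H$ and all the $\Phi_j$. The \emph{weight} of the sum is
\begin{equation}
\Gamma=\max_{\vec C}\sum_\tau|w_\tau(\vec C)|.
\end{equation}
This measures its sign problem: importance sampling of one history has second moment at least $\Gamma^2$ on the worst $\vec C$. The definition covers Feynman paths, frames that change from step to step, and signed hidden-variable models that are not linear in the state. A method that expands each $C_i$ into elementary gates is also covered, since summing out the variables internal to each $C_i$ cannot increase $\Gamma$.

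Expanding $H$ and every layer, including the Clifford ones, in the Pauli basis writes $f$ as a sum over $2^{O(nl)}$ histories. Let $\gamma$ be its weight. This is the $\ell_1$ path norm of Ref.~\cite{BKLLZ}, with the boundary factors from $H$ and $\rho$ included, maximized over $\vec C$.

\begin{thm}\label{thm:path}
For every choice of $\Phi_1,\dots,\Phi_l$, $\rho$ and $H$, every sum over $R$ histories that equals $f$ has weight
\begin{equation}
\Gamma\ge2^{-160(l+1)}R^{-17/n}\,\gamma .
\end{equation}
\end{thm}

In particular, $\Gamma\ge2^{-o(nl)}\gamma$ whenever $R=2^{o(n^2l)}$. For Clifford+$T$ circuits, the exponent survives a constant error.

\begin{thm}\label{thm:approx}
Let every $\Phi_j$ be $T^{\otimes n}$, and suppose that the $T$-count $t=nl$ is even. Let $\rho$ be the GHZ state and $H=X^{\otimes n}$.

(1) Every sum over $R$ histories that is within $1/2$ of $f$ for all $\vec C$ has weight
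\begin{equation}
\Gamma\ge2^{t/2-160l-162}R^{-17/n}.
\end{equation}

(2) Give each $C_i$ to a different classical player. Suppose that the players share randomness and broadcast at most $c$ bits in total, including their answer. If they output $f(\vec C)$ with probability at least $(1+\delta)/2$ whenever $f(\vec C)=\pm1$, then
\begin{equation}
\delta\le2^{-t/2+17c/n+160l+161}.
\end{equation}
Sampling one Pauli path achieves $\delta=2^{-t/2}$ with $2n+1$ bits per player.
\end{thm}

So the best advantage of players who use $o(n^2)$ bits each, and at least $2n+1$, is $2^{-(1/2-o(1))t}$. This holds for any order of speaking and any number of rounds. The proofs of both theorems are presented in Appendix \ref{app:deep}.

\subsection{Metric entropy of circuits with a trainable Clifford layer}

The bounds of Ref.~\cite{BKLLZ} say that little magic implies small statistical complexity. We give a converse for the sup-norm metric entropy. Let $A=\Phi^\dagger(H)$, and consider the hypotheses $\rho\mapsto\Tr[AC\rho C^\dagger]$ with $C$ Clifford. Their sup distance over all states is the operator-norm distance between the observables $C^\dagger AC$.

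Let $h(\epsilon)$ be the logarithm of the least number of operator-norm balls of radius $\epsilon$ that cover these observables. Let $r(\epsilon)$ be the least dimension of a subspace $W\subseteq\F_2^{2n}$ such that $A$ is within $\epsilon$, in operator norm, of the real span of $\{P_x:x\in W\}$.

\begin{thm}\label{thm:entropy}
For every Hermitian $A$ and every $\epsilon>0$,
\begin{equation}
\frac{n}{680}\,r(640\epsilon)\le h(\epsilon)\le(2n+1)\,r(\epsilon).
\end{equation}
Moreover, $A$ is within $640\epsilon$ in operator norm of an observable $A'$ with $\norm{A'}_P\le2^{340h(\epsilon)/n}\norm{A}_{\mathrm{op}}$.
\end{thm}

The proof is presented in Appendix \ref{app:entropy}.

\begin{remark}
Theorem \ref{thm:frame} applies to the phase space example raised in Ref.~\cite{BKLLZ}. Suppose that $|\Tr[P_xE_\lambda]|\le1$ for all $x$ and $\lambda$, so that each point assigns a mean value to each Pauli observable. Pairing an expansion of $P_x$ with $P_x$ gives $s\ge2^n$. Part (1) then gives
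\[
\sum_{x\ne0}|\Tr[P_xE_\lambda]|\le K .
\]
Hence, if even one point assigns definite values to $2^{\Omega(n)}$ Pauli observables, then $N=2^{\Omega(n^2)}$ or $\kappa=2^{\Omega(n)}$. The restriction to qubits is essential, since in odd dimension the Clifford group permutes a basis of phase space point operators \cite{Gross}.
\end{remark}

\begin{remark}
The factor $N^{O(1/n)}$ in Theorem \ref{thm:frame}(1) is optimal. For $2\le j\le n$, add to the Pauli basis all operators $2^j\Pi-\mathbb I$, where $\Pi$ is a stabilizer projector with $j$ independent generators. This frame has $\kappa=1$ and $N=2^{O(nj)}$. Its elements have Pauli coefficients of modulus at most one, so $s=1$. Each new element has Pauli norm $2^j-1$ and frame norm at most one.
\end{remark}

\section{Conclusion}

In this work, we studied how the $(1,\infty)$ group norm and the $\ell_1$ path norm depend on the representation of a qubit circuit. First, we showed that frames with $o(n^2)$-bit labels and subexponential Clifford cost reproduce the Pauli group norm of unital channels up to subexponential factors. For frames with free Clifford unitaries, we found how the cost of a $T$ gate decreases beyond that label length. Second, we showed that Pauli paths have the optimal worst-case exponent among sums over histories with $o(n^2)$ bits per layer, for layers separated by runs of variable Clifford unitaries.

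These are bounds on representations and on communication. They do not bound the running time of unrestricted algorithms. Indeed, the circuits used to prove Theorem \ref{thm:approx} become easy once each Clifford run is multiplied out, which takes $O(n^2)$ bits of memory. We leave open the constant in $\beta(n,S)$ when $S$ is proportional to $n^2$, the other $(p,q)$ group norms, and the classification of small frames in odd dimension.

\appendix

\section{Hiding a Pauli operator in a product of Clifford unitaries}\label{app:hide}

For a complex function $p$ on a finite vector space over $\F_2$, the \emph{spectral norm} is $\spn{p}=\sum_\chi|\E_z\,p(z)\chi(z)|$, where $\chi$ runs over the characters. It is multiplicative for products of functions of disjoint sets of variables.

\subsection{Rectangles and quadratic forms}

Let $k\ge1$ and $m\ge16(k+1)$. Let $\mu$ be the uniform probability measure on pairs $(B,Q)$ of $m\times k$ matrices over $\F_2$. A \emph{rectangle} is a set of pairs of the form $\cA\times\cB$.

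Let $\cQ$ be the space of quadratic forms $v\mapsto\sum_{i\le j}c_{ij}v_iv_j$ on $\F_2^k$, and put
\[
q_{B,Q}(v)=Bv\cdot Qv .
\]
For a subspace $W\subseteq\F_2^k$, let $\cQ_W$ consist of the forms that are constant on the cosets of $W$. We identify $z\in\F_2^k$ with the linear form $v\mapsto z\cdot v$. Since $v_i^2=v_i$, linear forms are quadratic forms, and
\begin{equation}\label{eq:two}
W^\perp\subseteq\cQ_W .
\end{equation}
This is the step that has no analogue in odd characteristic.

\begin{lem}\label{lem:part}
Every nonempty rectangle $\cR_0$ can be partitioned into nonempty rectangles $\cR$, each with a subspace $W_\cR$, such that the following hold.

(1) $\sum_\cR\mu(\cR)\,2^{m\dim W_\cR/16}\le\sqrt{\mu(\cR_0)}$.

(2) For $(B,Q)$ uniform in $\cR$, the form $q_{B,Q}$ lies in a single coset of $\cQ_{W_\cR}$. The probability of each element of that coset is between $1-\eta$ and $1+\eta$ times the uniform probability, where $\eta=2^{-2k-3}$.
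\end{lem}

\begin{proof}
Call $(\cR,W)$ \emph{admissible} if $\cR$ is a nonempty rectangle on which the four vectors $Bw$, $Qw$, $B^TQw$ and $Q^TBw$ are constant for each $w\in W$. Then $\mu(\cR)\le2^{-2m\dim W}$, and so
\begin{equation}\label{eq:pot}
\mu(\cR)\,2^{m\dim W/16}\le\Psi(\cR,W):=\sqrt{\mu(\cR)}\;2^{-15m\dim W/16}.
\end{equation}

We start from $(\cR_0,\{0\})$ and refine as follows. Take a current pair $(\cA\times\cB,W)$. Suppose that there are $v_1,\dots,v_j$, with $j\ge1$, that are linearly independent modulo $W$, such that $(Bv_1,\dots,Bv_j)$ is constant on a subset $\cA_1\subseteq\cA$ of relative size $\varepsilon>2^{-3mj/4}$. Replace the pair by
\begin{itemize}
\item the pair $((\cA\setminus\cA_1)\times\cB,W)$, and
\item the parts of $\cA_1\times\cB$ determined by the values of $Qv_i$, $B^TQv_i$ and $Q^TBv_i$ for $i\le j$, each with the subspace $W+\mathrm{span}(v_1,\dots,v_j)$.
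\end{itemize}
Empty sets are discarded. We also allow the same step with the roles of $B$ and $Q$ exchanged.

Once $Bv_i$ and $Qv_i$ are fixed, $B^T(Qv_i)$ depends only on $B$ and $Q^T(Bv_i)$ depends only on $Q$. So the new parts are rectangles, and the new pairs are admissible. There are at most $2^{(m+2k)j}$ parts of $\cA_1\times\cB$. By the Cauchy--Schwarz inequality, their total potential is at most $\Psi(\cA\times\cB,W)$ times
\[
\sqrt\varepsilon\;2^{(m/2+k)j-15mj/16}\le\varepsilon\,2^{(k-m/16)j}\le\varepsilon/2 .
\]
The remaining pair contributes the factor $\sqrt{1-\varepsilon}\le1-\varepsilon/2$. Hence the total potential never increases. Each new pair has a smaller rectangle or a larger subspace than its parent, so the process ends. Now (1) follows from Eq.~\eqref{eq:pot}.

For (2), fix a final pair $(\cR,W)$. For $w\in W$, the difference
\[
q_{B,Q}(v+w)-q_{B,Q}(v)=v\cdot B^TQw+v\cdot Q^TBw+Bw\cdot Qw
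\]
is the same for all $(B,Q)\in\cR$. So all these forms lie in one coset of $\cQ_W$. Let $U$ be a complement of $W$. Restriction to $U$ maps this coset bijectively onto the space of quadratic forms on $U$.

Every character of that space can be written as $q\mapsto(-1)^{\sum_{u\in I}q(u)}$ for some $I\subseteq U$. Each quadratic form is $u\mapsto b(u,u)$ for a bilinear form $b$, so the tensor $\Lambda=\sum_{u\in I}u\otimes u$ determines the character. For a nontrivial character, $\Lambda$ has rank $j\ge1$. Write $\Lambda=\sum_{i=1}^jx_i\otimes y_i$, where each of the families $(x_i)$ and $(y_i)$ is linearly independent in $U$. The character then takes the value $(-1)^{X\cdot Y}$ at $q_{B,Q}$, where
\[
X=(Bx_i)_{i\le j},\qquad Y=(Qy_i)_{i\le j}.
\]

The vectors $X,Y\in\F_2^{mj}$ are independent because $\cR$ is a rectangle. Their point probabilities are at most $2^{-3mj/4}$ because no refinement applies. So their distributions have $\ell_2$ norm at most $2^{-3mj/8}$. The matrix $((-1)^{X\cdot Y})_{X,Y}$ has operator norm $2^{mj/2}$, which gives the standard bound \cite{CG}
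\[
|\E(-1)^{X\cdot Y}|\le2^{-mj/4}.
\]
At most $2^{2kj}$ tensors have rank $j$. The expectations of the nontrivial characters therefore have total modulus at most
\[
\sum_{j\ge1}2^{(2k-m/4)j}\le\sum_{j\ge1}2^{-(2k+4)j}\le\eta .
\]
Fourier inversion gives (2).
\end{proof}

\begin{lem}\label{lem:spec}
Let $f_1,f_2,f_3$ be complex functions of modulus at most one, the first two on $m\times k$ matrices and the third on $\cQ$. With $B$, $Q$ and $z$ uniform, put
\[
p(z)=\E_{B,Q}\,f_1(B)f_2(Q)f_3(q_{B,Q}+z),\qquad
\delta=\E_{B,Q,z}\,|f_1(B)f_2(Q)f_3(q_{B,Q}+z)| .
\]
Then $\spn{p}\le16\,\delta^{1-16/m}$.
\end{lem}

\begin{proof}
Write $\theta=16/m\le1/2$. Suppose first that $f_1$ and $f_2$ are indicators of nonempty sets, and partition their rectangle by Lemma \ref{lem:part}. For a part $\cR$ with subspace $W$, put
\[
p_\cR(z)=\E_{\cR}f_3(q_{B,Q}+z),\qquad\delta_\cR=\E_{\cR,z}|f_3(q_{B,Q}+z)| .
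\]
Define $\bar p_\cR$ and $\bar\delta_\cR$ in the same way, with $q_{B,Q}$ replaced by a uniform element of its coset.

By Eq.~\eqref{eq:two}, $\bar p_\cR$ is constant on the cosets of $W^\perp$. It therefore has at most $2^{\dim W}$ nonzero Fourier coefficients, each of modulus at most $\bar\delta_\cR$. By Lemma \ref{lem:part}(2), each of the $2^k$ Fourier coefficients of $p_\cR-\bar p_\cR$ has modulus at most $\eta\bar\delta_\cR$, and $\delta_\cR\ge(1-\eta)\bar\delta_\cR$. Hence $\spn{p_\cR}\le2\cdot2^{\dim W}\delta_\cR$. Now H\"older's inequality, the bound $\delta_\cR\le1$ and Lemma \ref{lem:part}(1) give
\[
\spn{p}\le2\sum_\cR\mu(\cR)\delta_\cR2^{\dim W_\cR}
\le2\Big(\sum_\cR\mu(\cR)\delta_\cR\Big)^{1-\theta}\Big(\sum_\cR\mu(\cR)2^{\dim W_\cR/\theta}\Big)^{\theta}\le2\delta^{1-\theta}.
\]

A function with values in $[0,1]$ is an average of indicators of its level sets. By concavity, the bound $2\delta^{1-\theta}$ extends to such $f_1$ and $f_2$. In general, split $f_1$ and $f_2$ into the positive and negative parts of their real and imaginary parts. This gives 16 terms whose values of $\delta$ sum to at most $2\delta$. By concavity again, $\spn{p}\le2\cdot16^\theta(2\delta)^{1-\theta}\le16\delta^{1-\theta}$.
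\end{proof}

\subsection{The random factorization}

Divide the qubits into 20 blocks of nearly equal size. A block has $k\le(n+19)/20$ qubits, and $m=n-k$ qubits lie outside it. Since $n\ge220$, we have $m\ge16(k+1)$, and hence $16/m\le17/n$.

Write basis states as $\ket{y,v}$, with $v$ on the block and $y$ outside it. Define the Clifford unitaries
\[
\CX_B\ket{y,v}=\ket{y+Bv,v},\quad
\CZ_Q\ket{y,v}=(-1)^{y\cdot Qv}\ket{y,v},\quad
D_q\ket{y,v}=(-1)^{q(v)}\ket{y,v}.
\]
Acting on a basis state shows that $\CX_B\CZ_Q\CX_B\CZ_Q=D_{q_{B,Q}}$. So the Pauli operator $Z^z$ on the block factors as
\begin{equation}\label{eq:gadget}
Z^z=D_{q_{B,Q}+z}\;\CX_B\,\CZ_Q\,\CX_B\,\CZ_Q .
\end{equation}
Conjugating each factor by Hadamard gates on the block gives a factorization of $X^z$. We call each of these 40 factorizations a \emph{gadget}.

A label $u\in\F_2^{2n}$ consists of one vector $z$ for each gadget. Concatenate the gadgets, with independent uniform matrices $B$ and $Q$ in each. This defines a distribution $\pi_u$ on sequences of 200 Clifford unitaries whose product is $P_u$ up to a phase.

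\begin{lem}\label{lem:lift}
Consider a sum over $R$ histories as in Eq.~\eqref{eq:hist}, in $200d$ Clifford variables and with weight $\Gamma$. For $\vec u=(u_1,\dots,u_d)$, let $p_\tau(\vec u)$ be the expectation of $w_\tau$ under $\pi_{u_1}\otimes\dots\otimes\pi_{u_d}$. Then
\[
\sum_\tau\spn{p_\tau}\le2^{160d}R^{17/n}\,\Gamma .
\]
\end{lem}

\begin{proof}
Let $\theta=17/n$, and let $e_\tau$ be the expectation of $|w_\tau|$ when $\vec u$ is also uniform. Then $\sum_\tau e_\tau\le\Gamma$.

Fix $\tau$ with $w_\tau\neq0$, and divide each factor $w_{\tau,i}$ by its maximum modulus. The product of these maxima is $\max|w_\tau|\le\Gamma$. The normalized $p_\tau$ is a product of $40d$ functions of disjoint variables, one for each gadget. Each has the form in Lemma \ref{lem:spec}: $f_1$ collects the two factors that depend on $B$, $f_2$ collects the two that depend on $Q$, and $f_3$ is the fifth. Since $\delta^{1-16/m}\le\delta^{1-\theta}$ for $\delta\le1$, we obtain
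\[
\spn{p_\tau}\le16^{40d}\,\Gamma^\theta e_\tau^{1-\theta}.
\]
Finally, $\sum_\tau e_\tau^{1-\theta}\le R^\theta\Gamma^{1-\theta}$ by concavity.
\end{proof}

\section{Single quantum channels}\label{app:single}

\begin{proof}[Proof of Theorem \ref{thm:frame}]
For $A=\sum_x\alpha_xP_x$, define the norm $\norm{A}_*=\sum_x|\alpha_x|\norm{P_x}_\cE$. We claim that
\begin{equation}\label{eq:uncond}
\norm{A}_\cE\le\norm{A}_*\le(K/\kappa)\norm{A}_\cE .
\end{equation}
The first inequality is the triangle inequality. For the second, it suffices to show that $\norm{E}_*\le K/\kappa$ for each frame element $E$.

For each Clifford unitary $C$, choose a real matrix $M(C)$ with $C^\dagger E_\lambda C=\sum_{\lambda'}M(C)_{\lambda\lambda'}E_{\lambda'}$ whose rows have $\ell_1$ norm at most $\kappa$. Expanding one conjugation at a time gives
\[
(C_{200}\cdots C_1)^\dagger E\,(C_{200}\cdots C_1)=\sum_{\tau\in[N]^{200}}w_\tau(\vec C)\,E_{\mathrm{end}(\tau)},
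\]
where $w_\tau$ is the product of the matrix entries along the path $\tau$, and $\mathrm{end}(\tau)$ is its last index. The $w_\tau$ form a sum over $N^{200}$ histories of weight at most $\kappa^{200}$. Averaging over $\pi_u$ gives
\[
P_uEP_u=\sum_\tau p_\tau(u)E_{\mathrm{end}(\tau)} .
\]
Multiply by $(-1)^{[u,x]}$ and average over $u$. If $E=\sum_x\alpha_xP_x$, the left side becomes $\alpha_xP_x$. Hence
\[
|\alpha_x|\norm{P_x}_\cE\le\sum_\tau\big|\E_u(-1)^{[u,x]}p_\tau(u)\big| .
\]
Summing over $x$ and applying Lemma \ref{lem:lift} with $d=1$, we get $\norm{E}_*\le2^{160}N^{3400/n}\kappa^{200}$. Since $N\ge4^n$, we have $2^{160}\le N^{80/n}$. This proves Eq.~\eqref{eq:uncond}.

The Clifford group is transitive on the non-identity Pauli operators, so
\begin{equation}\label{eq:trans}
s/\kappa\le\norm{P_x}_\cE\le s\qquad(x\ne0).
\end{equation}
Equations \eqref{eq:uncond} and \eqref{eq:trans} give (1).

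For (2), let $z\ne0$ and apply (1) to $\Phi^\dagger(P_z)$:
\[
s\sum_{x\ne0}|M^\Phi_{zx}|\le K\norm{\Phi^\dagger(P_z)}_\cE\le Ks\norm{\Phi}_\cE .
\]

For (3), a unital channel has $M^\Phi=1\oplus\hat M^\Phi$. The lower bound follows from (2) and $\norm{\Phi}_\cE\ge1$. The block form and Eq.~\eqref{eq:trans} also give $\norm{\Phi^\dagger(A)}_*\le\kappa\norm{M^\Phi}_{1,\infty}\norm{A}_*$. With Eq.~\eqref{eq:uncond}, this is the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gate}]
Let $j=\lfloor(n-1)/k\rfloor\ge n/(2k)$ and $\Phi=G^{\otimes j}\otimes\mathrm{id}$. Permutations of the qubits are Clifford unitaries and $\kappa=1$, so $\norm{\Phi}_\cE\le\norm{G\otimes\mathrm{id}}_\cE^j$.

At least one qubit is idle. Take the row of $M^\Phi$ that has a maximal row of $M^G$ on each copy and $Z$ on the idle qubits. It has $\ell_1$ norm $\norm{M^G}_{1,\infty}^j$, and all of its nonzero entries lie in $\hat M^\Phi$. Theorem \ref{thm:frame}(2) now gives $\norm{G\otimes\mathrm{id}}_\cE\ge N^{-3500/(nj)}\norm{M^G}_{1,\infty}$, which implies the claim.
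\end{proof}

\section{Large frames}\label{app:large}

The first pair of inequalities in Theorem \ref{thm:trade} follows from Corollary \ref{cor:gate} and from the Pauli basis. It remains to find the order of $\beta$.

\subsection{Upper bound}

We build the merging of consecutive gates (compare Ref.~\cite{KKJJK}) into the frame. For $S\ge2n+1$, let $d=\lfloor S/(2n+1)\rfloor$ and $b=2^{n/d}$. Take all operators
\[
b^{-j}U^\dagger P_xU,\qquad0\le j<d,
\]
where $U$ is a product of $j$ rotations $e^{\pm i\pi P_y/8}$. There are at most $2^{(2n+1)d}\le2^S$ of them, and they include the Pauli basis. Clifford conjugation permutes them up to sign, so $\kappa=1$.

If $j<d-1$, conjugation by $T$ turns an element into $b$ times another element. If $j=d-1$, it gives $b^{1-d}$ times a Hermitian unitary. The Pauli coefficients of that unitary have $\ell_2$ norm one, and hence $\ell_1$ norm at most $2^n=b^d$. In both cases the image has frame norm at most $b$. Therefore $\beta(n,S)\le n/d=O(n^2/S)$.

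\subsection{Lower bound}

We construct a circuit with $O(n+S/n)$ $T$ gates that makes a given vector almost orthogonal to $2^S$ other given vectors. Put
\[
k=\lfloor(n-1)/4\rfloor,\qquad J=\lceil64S/k^2\rceil,\qquad r=\lfloor Jk/4\rfloor .
\]
For large $n$ and $S\le2^{n/20}$, we have $J\le2^{k/4}$ and $rk/8\ge S$.

Identify $\F_2^k$ with $\F_{2^k}$. Define $g_{-1}=0$, $g_0=1$ and $g_{i+1}(x)=xg_i(x)+g_{i-1}(x)$, so that $g_i$ is monic of degree $i$. Let $g(x)=(g_1(x),\dots,g_{2J}(x))\in\F_2^{2Jk}$. For a binary $2Jk\times k$ matrix $\Lambda$, define the $2k$-qubit unitary
\[
\Delta_\Lambda\ket{x,y}=(-1)^{g(x)\cdot\Lambda y}\ket{x,y}.
\]
For a quadratic form $q$ on $\F_2^{2k}$, put $U_{\Lambda,q}=\Delta_\Lambda\,\mathrm{Had}^{\otimes2k}D_q$, where $\mathrm{Had}$ is the Hadamard gate and $D_q$ is diagonal with entries $(-1)^q$.

\begin{lem}\label{lem:escape}
Let $\psi$ be a unit vector on $2k$ qubits, and let $\psi_1,\dots,\psi_N$, with $N\le2^S$, have norm at most one. There are $\Lambda$ and $q$ such that $|\langle\psi_\lambda,U_{\Lambda,q}\psi\rangle|\le4\cdot2^{-k/16}$ for all $\lambda$.
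\end{lem}

\begin{proof}
The values of a uniformly random polynomial of degree at most two are four-wise independent, and its constant term only contributes a global sign. Therefore $\E_q\norm{\mathrm{Had}^{\otimes2k}D_q\psi}_4^4\le3\cdot4^{-k}$. Fix a $q$ that satisfies this bound. Write $\mathrm{Had}^{\otimes2k}D_q\psi=\phi+\phi'$, where $\phi$ keeps the entries of squared modulus at most $2^{k/8}4^{-k}$. Then $\norm{\phi'}_2^2\le3\cdot2^{-k/8}$.

Next, distinct $J$-element subsets of $\F_{2^k}$ have distinct sums of $g$. Otherwise, their symmetric difference would be a nonempty set, of even size at most $2J$, on which each of $g_0,\dots,g_{2J}$ sums to zero. Every polynomial over $\F_{2^k}$ of degree at most $2J$ would then sum to zero on it, which contradicts Lagrange interpolation.

So if $g$ maps a set $I$ into a subspace of dimension at most $r$, then $\binom{|I|}{J}\le2^r$. This gives $|I|\le J2^{r/J}\le2^{k/2}$. For independent uniform $x_1,\dots,x_r$, each $g(x_i)$ thus lies in the span of the previous ones with conditional probability at most $2^{-k/2}$.

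Let $y_1,\dots,y_r$ also be independent and uniform. Given the $x_i$, the matrix $\sum_ig(x_i)y_i^T$ is uniform on a space of dimension $k\cdot\mathrm{rank}\{g(x_i)\}$. Hence, for every matrix $\sigma$,
\[
\Pr\Big[\sum_ig(x_i)y_i^T=\sigma\Big]\le\E\,2^{-k\,\mathrm{rank}\{g(x_i)\}}\le(2^{-k}+2^{-k/2})^r\le2^{(1-k/2)r}.
\]

Let $I_\sigma$ be the set of $r$-tuples $(x_i,y_i)_{i\le r}$ with sum $\sigma$. For uniform $\Lambda$, orthogonality of characters and the Cauchy--Schwarz inequality give
\begin{align*}
\E_\Lambda|\langle\psi_\lambda,\Delta_\Lambda\phi\rangle|^{2r}
&=\sum_\sigma\Big|\sum_{I_\sigma}\prod_i\overline{\psi_\lambda(x_i,y_i)}\,\phi(x_i,y_i)\Big|^2\\
&\le\max_\sigma\sum_{I_\sigma}\prod_i|\phi(x_i,y_i)|^2\le2^{(1-3k/8)r}.
\end{align*}
Sum over $\lambda$ and use $N\le2^{rk/8}$. Some $\Lambda$ then has $|\langle\psi_\lambda,\Delta_\Lambda\phi\rangle|\le2^{1/2-k/8}$ for all $\lambda$. The vector $\phi'$ contributes at most $\sqrt3\,2^{-k/16}$, and the lemma follows.
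\end{proof}

We use the following published fact \cite{CC,Ballet}: multiplication in $\F_{2^k}$ has bilinear complexity $O(k)$ over $\F_2$. That is, $xz=\sum_j\ell_j(x)\ell'_j(z)e_j$ with $O(k)$ terms, where $\ell_j$ and $\ell'_j$ are $\F_2$-linear forms and $e_j\in\F_{2^k}$.

\begin{lem}\label{lem:cost}
The controlled version of $U_{\Lambda,q}$ has an exact Clifford+$T$ circuit with $O(Jk)$ $T$ gates, using $2k$ work qubits that start and end in $\ket0$.
\end{lem}

\begin{proof}
Toffoli, CCZ and controlled-Hadamard gates each take $O(1)$ $T$ gates and no ancillas. A phase $(-1)^{\ell\ell'\ell''}$, with $\ell,\ell',\ell''$ linear forms, is either Clifford or a CCZ gate conjugated by CNOT gates. The form $q$ is a sum of at most $2k$ products of two linear forms. So the controlled versions of $D_q$ and $\mathrm{Had}^{\otimes2k}$ take $O(k)$ $T$ gates.

For $\Delta_\Lambda$, load $(g_{-1},g_0)$ into two work registers. When they hold $(g_{i-1}(x),g_i(x))$, add $xg_i(x)$ to the first and swap them. By the fact above, this takes $O(k)$ Toffoli gates conjugated by CNOT gates. Then apply the controlled phase $(-1)^{g_{i+1}(x)\cdot\Lambda_{i+1}y}$, where $\Lambda_{i+1}$ is the corresponding $k\times k$ block of $\Lambda$. It is a product of $k$ phases of the type just described. Repeat for $0\le i<2J$, and then undo the arithmetic.
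\end{proof}

Now let $\cE$ have $\kappa=1$ and $N\le2^S$, and put $b=\norm{T\otimes\mathrm{id}}_\cE$. Divide the qubits into one control, $2k$ data qubits and at least $2k$ work qubits. To each Hermitian $A$, associate the vector $\psi_A$ on the data qubits with entries
\[
\psi_A(\xi)=\bra{1,\xi,0}A\ket{0,0,0}.
\]
This map is real-linear and nonzero. Rescale the whole frame so that $\max_\lambda\norm{\psi_{E_\lambda}}_2=1$, and let $E$ attain the maximum.

Apply Lemma \ref{lem:escape} to $\psi_E$ and the vectors $\psi_{E_\lambda}$, and write $U=U_{\Lambda,q}$. Let $V$ be the circuit from Lemma \ref{lem:cost}, with $t=O(Jk)$ $T$ gates. Then $\psi_{VEV^\dagger}=U\psi_E$. Since $\kappa=1$ and $T^\dagger$ is $T$ times a Clifford gate, we have $VEV^\dagger=\sum_\lambda c_\lambda E_\lambda$ with $\sum_\lambda|c_\lambda|\le b^t$. Consequently,
\[
1=\langle U\psi_E,U\psi_E\rangle=\sum_\lambda c_\lambda\langle\psi_{E_\lambda},U\psi_E\rangle\le4b^t2^{-k/16}.
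\]
So $\log b\ge(k/16-2)/t=\Omega(1/J)=\Omega(\min\{1,n^2/S\})$. This completes the proof of Theorem \ref{thm:trade}.

\section{Deep quantum circuits}\label{app:deep}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Choose a $\vec C$ that attains $\gamma$, and let $V_0,\dots,V_l$ be the products of its runs. Fill run $j$ with a sample from $\pi_{u_j}$, and multiply its last unitary on the left by $V_j$. The run then implements $V_jP_{u_j}$. Multiplication by $V_j$ is a bijection on one variable, so it preserves the form \eqref{eq:hist} and the weight $\Gamma$.

The value of the circuit is now a function $F(\vec u)$ of $\vec u=(u_0,\dots,u_l)$ alone, and $F=\sum_\tau p_\tau$. Lemma \ref{lem:lift} gives
\[
\spn{F}\le2^{160(l+1)}R^{17/n}\,\Gamma .
\]

On the other hand, a nonzero Pauli path is determined by the labels $\vec x=(x_0,\dots,x_l)$ at the inputs of the runs, because Clifford unitaries permute the labels. Let $\omega(\vec x)$ be the value of this path in the chosen circuit. Inserting $P_{u_j}$ multiplies it by $(-1)^{[u_j,x_j]}$, so
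\begin{equation}\label{eq:fourier}
F(\vec u)=\sum_{\vec x}\omega(\vec x)\prod_{j=0}^l(-1)^{[u_j,x_j]} .
\end{equation}
Distinct $\vec x$ give distinct characters. Hence $\spn{F}=\sum_{\vec x}|\omega(\vec x)|=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Use the same distribution with every $V_j=\mathbb I$, and write $P_{u_j}\propto X^{a_j}Z^{b_j}$. Up to a global phase, the state always has the form $(\ket y+e^{i\varphi}\ket{\bar y})/\sqrt2$, where $\bar y$ is the complement of $y$. The gate $X^a$ replaces $y$ by $y+a$. The gate $Z^b$ adds $\pi|b|$ to $\varphi$, and $T^{\otimes n}$ adds $\pi(n-2|y|)/4$, where $|\cdot|$ is the Hamming weight. The expectation of $X^{\otimes n}$ is $\cos\varphi$. Thus
\[
F(\vec u)=(-1)^{\sum_j|b_j|}\cos\Big[\frac\pi2\Big(\frac t2-\sum_{j=1}^l|a_0+\dots+a_{j-1}|\Big)\Big].
\]
Since $t$ is even, $F=\pm1$ for half of all $\vec u$, and $F=0$ for the rest.

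Conjugation by $T$ maps each of $X$ and $Y$ to a combination of $X$ and $Y$ with coefficients $\pm1/\sqrt2$. So every Pauli path from $X^{\otimes n}$ has $|\omega(\vec x)|\le2^{-t/2}$.

Take any sum over $R$ histories with weight $\Gamma$, and let $G=\sum_\tau p_\tau$. By Eq.~\eqref{eq:fourier} and Lemma \ref{lem:lift},
\begin{equation}\label{eq:corr}
|\E_{\vec u}F(\vec u)G(\vec u)|\le2^{-t/2}\spn{G}\le2^{-t/2+160(l+1)}R^{17/n}\,\Gamma .
\end{equation}
Under the assumption of (1), we have $|F-G|\le1/2$. The left side is then at least $1/4$, which proves (1).

For (2), fix all the randomness of the protocol. There are at most $2^c$ transcripts. The indicator of each is a product of indicators of the players' inputs, and exactly one transcript occurs. So the output is a sum over at most $2^c$ histories with $\Gamma=1$, and Eq.~\eqref{eq:corr} applies. The average of $\E_{\vec u}FG$ over the randomness is at least $\delta/2$. This gives the upper bound on $\delta$.

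For the matching protocol, the players speak in reverse order and pass on a signed Pauli operator, starting from $X^{\otimes n}$. Each player conjugates it by their Clifford unitary. At a $T$ gate, a factor $X$ or $Y$ is replaced by one of the two signed Pauli operators in its image, chosen uniformly. A factor $\mathbb I$ or $Z$ is multiplied by a random sign of mean $1/\sqrt2$. In either case, the expected operator is $2^{-1/2}$ times the true image. The last player, holding $P$, outputs a random sign of mean $\Tr[P\rho]$. The output has mean $2^{-t/2}f(\vec C)$, as required.
\end{proof}

\section{Metric entropy}\label{app:entropy}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Suppose that $A'$ lies in the span of $\{P_x:x\in W\}$. Then $C^\dagger A'C$ is determined by the signed images of a basis of $W$, so it takes at most $2^{(2n+1)\dim W}$ values. This gives the upper bound.

For the lower bound, write $h=h(\epsilon)$ and $\ell(C)=\norm{C^\dagger AC-A}_{\mathrm{op}}$. The function $\ell$ is subadditive under products. Fix a gadget of $Z$ type; the argument for $X$ type is the same with the conjugated gates.

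For at least a fraction $2^{-h}$ of the matrices $B$, the observables $\CX_BA\,\CX_B$ lie in one ball of the cover. The map $B\mapsto\CX_B$ is a homomorphism. Translating these matrices by one of them thus gives a set $\cA$, of density at least $2^{-h}$, on which $\ell(\CX_B)\le2\epsilon$. In the same way, we get a set $\cB$ of density at least $2^{-h}$ on which $\ell(\CZ_Q)\le2\epsilon$.

Apply Lemma \ref{lem:part} to $\cA\times\cB$. By part (1), some rectangle of the partition has a subspace $W$ with
\[
2^{m\dim W/16}\le\mu(\cA\times\cB)^{-1/2}\le2^h ,
\]
and so $\dim W\le17h/n$. By part (2) and Eq.~\eqref{eq:two}, each $z\in W^\perp$ equals $q_{B,Q}+q_{B',Q'}$ for two pairs in that rectangle. Hence $Z^z$ is a product of eight unitaries with $\ell\le2\epsilon$, and $\ell(Z^z)\le16\epsilon$.

Combining the 40 gadgets gives a subspace $U\subseteq\F_2^{2n}$, of codimension at most $680h/n$, with $\ell(P_u)\le640\epsilon$ for all $u\in U$. The average $A'=\E_{u\in U}P_uAP_u$ is within $640\epsilon$ of $A$. Its Pauli expansion is supported on the symplectic complement of $U$. Therefore $r(640\epsilon)\le680h/n$.

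Finally, $A'$ has at most $2^{680h/n}$ nonzero Pauli coefficients, and their $\ell_2$ norm is at most $\norm{A}_{\mathrm{op}}$. The Cauchy--Schwarz inequality gives $\norm{A'}_P\le2^{340h/n}\norm{A}_{\mathrm{op}}$.
\end{proof}

\end{document}
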